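\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Chat}{\widehat{C}}
\newcommand{\Ctil}{\widetilde{C}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arccosh}{arccosh}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{A curse of dimensionality for multimodal parametric prediction regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Eck and Crawford (2019) state that, in a correctly specified parametric regression with a bounded number of modes, a conformal prediction region approaches the minimal length region at rate $r_n=\sqrt{\log(n)/n}$, in symmetric difference and uniformly over the predictors. We show that no method achieves this in general. In a two-component Gaussian mixture regression with two predictors, every method is limited to the rate $r_n^{1/2}$ at almost every point of an open set of parameters.
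We then find the best rate for the exponential family whose log density is a polynomial of degree $2m\geq4$ in a scalar outcome, with coefficients affine in $d$ predictors. Let $k_*=\min(d,2m-2)$. A finite sample valid split conformal region converges at rate $r_n^{1/k_*}$ for almost every parameter, and there is an open set on which no method is faster outside a null set. The exponent therefore depends on $d$, although the parameter is estimable at rate $r_n$.
For the same family we determine the best rate in $L^q$ over the predictors, up to a logarithmic factor. When $d\geq2$, the parametric exponent survives exactly for $q\leq3$. The slow rates concern which outcomes the region contains. Its length and conditional coverage still converge at rate $r_n$.
\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk2005} turns a fitted model and an iid sample $(X_i,Y_i)$, $i=1,\ldots,n$, into a region $\Chat$ for which
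\begin{equation}\label{valid}
  \Prob\{Y_{n+1}\in\Chat(X_{n+1})\}\geq1-\alpha,
\end{equation}
whether or not the model is correct. \citet{lei2013} and \citet{lei2014} judged the efficiency of such a region by its symmetric difference from the highest density region, which is the shortest set with the required coverage. In regression, this difference is maximized over the predictor space, and nonparametric rates deteriorate with the number $d$ of predictors.

\citet{eck2019} asked what is gained when a parametric model is correct. Their Theorem~3 states the rate $r_n=\sqrt{\log(n)/n}$ for every $d$ and for conditional densities with at most $m$ modes. It has no margin condition, that is, no requirement that the density be steep where it meets its threshold. They present the proof for $m=1$ and indicate that the general case is similar. The multimodal case matters because it is where highest density regions gain the most over intervals \citep{izbicki2022}. The recent minimax theory of \citet{ohn2026} does not settle it. As that paper points out, its margin condition fails for a scalar outcome when the topology of the region changes with the predictor.

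We show that the multimodal case has different rates. Suppose that the log density, measured from its threshold, behaves like $y^{k+1}$ near $y=0$. An error of size $\delta$ in the parameter adds about $\delta(c_0+c_1y)$ to it. At a fixed threshold, the constant term would move the boundary by $\delta^{1/(k+1)}$, which is the bound that a margin condition gives. A prediction region has fixed probability content, however. If the density is steep at the other boundary points, the threshold moves and cancels the constant term. The linear term cannot be cancelled, and it reverses the ranking of outcomes on an interval of length $\delta^{1/k}$. Thus the birth of a new component ($k=1$) costs nothing, while a shoulder ($k=2$) costs a square root. With $d$ predictors, flat points of order up to $d$ can meet the threshold in a way that no small change of the parameter removes.

We prove three results. Theorem~\ref{thm:upper} bounds the error of a split conformal region in smooth parametric models that are analytic in the outcome, given an estimator with rate $r_n$. It needs no margin condition. Theorem~\ref{thm:lower} gives a lower bound for all methods, conformal or not, when a curve of flat points crosses the threshold. It applies to a Gaussian mixture regression satisfying the hypotheses of Theorem~3 of \citet{eck2019}, so the multimodal part of that theorem is false. Theorem~\ref{thm:poly} matches the two bounds for polynomial exponential families with at most $m\geq2$ modes. In these families, the best uniform rate that holds at almost every parameter is
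$$
  \{\log(n)/n\}^{1/(2k_*)},\qquad k_*=\min(d,2m-2).
$$
Theorem~\ref{thm:poly} also gives the best exponent when the supremum over the predictors is replaced by an $L^q$ norm.

The principle that $d$ control variables produce stable singularities of codimension up to $d$ comes from catastrophe theory \citep{thom1975}. The idea that different singularities dominate different moments is due to \citet{berry1977}, in optics. The conformal region that we analyze is the HPD-split region of \citet{izbicki2022}. Our contributions are the rates, the lower bounds, and the stability inequality behind them.

\section{Background}

\subsection{Minimal length prediction regions}

Fix $0<\alpha<1$. The predictor $X$ takes values in $\X=[0,1]^d$, the outcome $Y$ is real, and $\nu$ denotes Lebesgue measure in any dimension. Given $X=x$, the outcome has law $P_{\psi,x}$ with density $p_\psi(\cdot|x)$, where $\psi$ lies in an open set $\Psi\subseteq\R^r$. The law of $X$ does not depend on $\psi$. We write $\Prob_\psi$ for the law of the sample.

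\medskip
\noindent{\bf Assumption 1}. $X$ has a density on $\X$ that is bounded and bounded away from zero.

\medskip
\noindent{\bf Assumption 2}. The function $p_\psi(y|x)$ is positive and infinitely differentiable on a neighborhood of $\Psi\times\X\times\R$, and is real analytic in $y$. Uniformly over $x\in\X$ and over $\psi$ in compact sets, $p_\psi(y|x)\to0$ as $|y|\to\infty$ and the Fisher information of $P_{\psi,x}$ is bounded.

\medskip
Put $f_{\psi,x}(y)=\log p_\psi(y|x)$. Primes denote derivatives in the outcome. Under Assumption~2, $f_{\psi,x}$ takes each value finitely often. Hence $P_{\psi,x}(f_{\psi,x}\geq t)$ is continuous in $(\psi,x,t)$, and it decreases strictly in $t$ until it reaches zero. It equals $1-\alpha$ at a unique point $t_{\psi,x}<\max f_{\psi,x}$, which is continuous in $(\psi,x)$. The minimal length region is
$$
  C_\psi(x)=\{y:g_{\psi,x}(y)\geq0\},\qquad g_{\psi,x}=f_{\psi,x}-t_{\psi,x}.
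$$
Bounded Fisher information makes $\psi\mapsto P_{\psi,x}$ locally Lipschitz in Hellinger distance, and so in total variation, uniformly in $x$.

\subsection{Notions of convergence in regression}

A prediction region $\Ctil_n(x)$ may depend on the data and on independent randomization. We require only that its indicator be jointly measurable.

\begin{defn}[loss]
For $1\leq q\leq\infty$, $\rho_q(C,\Ctil)$ is the $L^q(\X,\nu)$ norm of $x\mapsto\nu\{C(x)\triangle\Ctil(x)\}$.
\end{defn}

The case $q=\infty$ is the loss of \citet{lei2014} and \citet{eck2019}. In that case our upper bounds hold for the supremum over all $x$, and our lower bounds hold even for the essential supremum.

\begin{defn}[flatness index]
A zero $y_0$ of $g=g_{\psi,x}$ has \emph{order} $k\geq0$ if $g^{(k+1)}(y_0)$ is its first nonzero derivative there. There are at least two zeros. Let $k_1(\psi,x)\geq k_2(\psi,x)$ be the two largest entries in the list of their orders, and set
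$$
  \kappa(\psi)=\sup_{x\in\X}\max\{k_1(\psi,x),\,k_2(\psi,x)+1\}.
$$
\end{defn}

The index is finite by the proof of Lemma~\ref{lem:stable}. It equals one if every conditional density has a single critical point.

\section{Convergence rates for multimodal parametric models}

\subsection{An upper bound without a margin condition}

We recall HPD-split \citep{izbicki2022}. Compute an estimator $\hat\psi\in\Psi$ from the first $\lfloor n/2\rfloor$ observations, and define the score
$$
  \sigma(x,y)=P_{\hat\psi,x}\{z:p_{\hat\psi}(z|x)>p_{\hat\psi}(y|x)\}.
$$
Let $\hat\sigma$ be the $\lceil(1-\alpha)(n_2+1)\rceil$th smallest score among the other $n_2$ observations, with $\hat\sigma=1$ if this rank exceeds $n_2$. The region is
\begin{equation}\label{region}
  \Chat(x)=\{y:\sigma(x,y)\leq\hat\sigma\}.
\end{equation}
The calibration and test scores are exchangeable, so \eqref{valid} holds for every distribution of the data.

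\medskip
\noindent{\bf Assumption 3}. At the true $\psi$, for each $\lambda>0$ there is a constant $A_\lambda$ with $\Prob_\psi(|\hat\psi-\psi|>A_\lambda r_n)=O(n^{-\lambda})$.

\begin{thm}\label{thm:upper}
Suppose that Assumptions 2 and 3 hold, and let $\lambda>0$. There is a constant $\chi$, which may depend on $\psi$ and $\lambda$, such that the region \eqref{region} satisfies
$$
  \Prob_\psi\Big[\sup_{x\in\X}\nu\{\Chat(x)\triangle C_\psi(x)\}\geq\chi\,r_n^{1/\kappa(\psi)}\Big]=O(n^{-\lambda}).
$$
Moreover, with probability $1-O(n^{-\lambda})$, both $|P_{\psi,x}\{\Chat(x)\}-(1-\alpha)|$ and $|\nu\{\Chat(x)\}-\nu\{C_\psi(x)\}|$ are at most $\chi r_n$ for all $x\in\X$.
\end{thm}

\noindent{\bf Remarks}:
\begin{enumerate}
\item All three theorems are proved in the Appendix. The main tool here is the deterministic inequality in Lemma~\ref{lem:stable}.

\item If components of $C_\psi(x)$ appear or merge one at a time, at nondegenerate extrema, then $k_1\leq1$ and $k_2=0$. The rate is then $r_n$, whereas a margin argument gives only $r_n^{1/2}$.

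\item Calibrating separately in each of $K_n$ congruent cubes gives finite sample validity within each cube. Under Assumption~1, if $K_nr_n^2\to0$, every cube contains at least a constant times $n/K_n$ calibration points with probability $1-O(n^{-\lambda})$. The same proof, with a union bound over cubes, then gives the rate $r_n^{1/\kappa(\psi)}+\sqrt{K_n}\,r_n$.
\end{enumerate}

\subsection{A lower bound for all prediction regions}

The next definition describes a curve of flat points that passes from one side of the threshold to the other. For $1\leq k\leq d$, write $x=(v,s,w)$ with $v\in\R^{k-1}$, $s\in\R$ and $w\in\R^{d-k}$.

\begin{defn}[crossing]\label{def:cross}
The parameter $\psi_0$ has a \emph{crossing of order $k$} if there are a vector $e\in\R^r$ and a continuous path $(x(s),y(s))$, $s\in[s_0,s_1]\subseteq[0,1]$, with the following properties. The path has the form $x(s)=(v(s),s,w_0)$, where the coordinates of $v(s)$ and $w_0$ lie in $(0,1)$. At every point $(\psi_0,x(s),y(s))$,
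\begin{itemize}
\item[(a)] $f'=\cdots=f^{(k)}=0\neq f^{(k+1)}$, and $f_{\psi_0,x(s)}$ has no other critical point of the same height;
\item[(b)] the matrix $(\partial f^{(j)}/\partial v_i)_{1\leq i,j\leq k-1}$ is nonsingular;
\item[(c)] $e^\top\nabla_\psi f'\neq0$.
\end{itemize}
Finally,
\begin{itemize}
\item[(d)] $g_{\psi_0,x(s)}(y(s))$ is positive at one end of the path and negative at the other.
\end{itemize}
\end{defn}

\begin{thm}\label{thm:lower}
Suppose that Assumption 2 holds and that $\psi_0$ has a crossing of order $k$. Let $1\leq q\leq\infty$ and $\gamma=1/k+(k+1)/(2q)$. Then $\psi_0$ has an open neighborhood $U$ with the following property. For each $\lambda>0$ there is $c>0$ such that every sequence of prediction regions $\Ctil_n$ satisfies
\begin{align}
  &\limsup_{n\to\infty}\;n^\lambda\,\Prob_\psi\{\rho_q(\Ctil_n,C_\psi)\geq c\,r_n^\gamma\}=\infty,\label{low1}\\
  &\limsup_{n\to\infty}\;\Prob_\psi\{\rho_q(\Ctil_n,C_\psi)\geq c\,n^{-\gamma/2}\}\geq1/12\label{low2}
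\end{align}
for Lebesgue almost every $\psi\in U$.
\end{thm}

\noindent{\bf Remarks}:
\begin{enumerate}
\item The regions need not be valid, and they may use knowledge of the model and of the law of $X$.
\item The parameter does not move with $n$. The theorem therefore also excludes bounds whose constants depend on $\psi$.
\item Inequality \eqref{low1} shows that the logarithm in $r_n$ is necessary for failure probability $O(n^{-\lambda})$. Inequality \eqref{low2} shows that the power of $n$ is necessary even for convergence in probability.
\end{enumerate}

\subsection{Example: a mixture of two Gaussian regressions}

Let $d=2$, and let $\mu(x)$ and $b(x)$ be affine functions whose six coefficients form $\psi$. Consider the model
\begin{equation}\label{mixture}
  Y|X=x\;\sim\;\pi(x)N(\mu(x),1)+\{1-\pi(x)\}N(-\mu(x),1),\qquad \pi(x)=\frac{1}{1+e^{-2b(x)}}.
\end{equation}
Its density is $\phi(y)e^{-\mu^2/2}\cosh(\mu y+b)/\cosh b$, where $\phi$ is the standard normal density. It has at most two modes, a finite moment generating function, and a score that is $O(y)$. On bounded parameter sets the density is Lipschitz in $x$ and $\psi$, and the distribution function has a bounded gradient in $\psi$. So Assumption~2 holds. Under Assumption~1, so do the hypotheses of Theorem~3 of \citet{eck2019}, where $m$ is defined as the largest number of modes.

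\begin{cor}\label{cor:mix}
For every $0<\alpha<1$, some parameter of \eqref{mixture} has a crossing of order $2$. Hence \eqref{low1} and \eqref{low2} hold with $q=\infty$ and $\gamma=1/2$, almost everywhere on a nonempty open set.
\end{cor}

\begin{proof}
We have $f'=-y+\mu\tanh(\mu y+b)$ and $f''=-1+\mu^2\sech^2(\mu y+b)$. For $\mu>1$ take
$$
  y=\sqrt{\mu^2-1},\qquad b=\arccosh\mu-\mu\sqrt{\mu^2-1}.
$$
Then $f'=f''=0$, $f'''=-2\sqrt{\mu^2-1}\neq0$ and $\partial f'/\partial b=1/\mu\neq0$. Since $f''$ has two simple zeros, $f'$ has at most three zeros counted with multiplicity. The only other critical point is therefore the global maximum, which is strictly higher.

As $\mu\downarrow1$ we have $(b,y)\to(0,0)$. Zero maximizes $\phi(y)\cosh y$, so $g(y)>0$ for some $\mu_0$ near $1$. As $\mu\to\infty$ we have $\pi\to0$, and the density at $y$ is at most $\pi\phi(0)+\phi(y+\mu)\to0$. The threshold stays bounded below. Indeed, two intervals of a fixed length $R$ carry probability at least $1-\alpha/2$, which gives $\alpha\leq2Re^{t}+\alpha/2$. So $g(y)<0$ for some $\mu_1>\mu_0$.

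Now set $\mu(x)=\mu_0+(\mu_1-\mu_0)x_2$ and $b(x)=M(2x_1-1)$, where $M$ exceeds $|b|$ along the arc $\mu_0\leq\mu\leq\mu_1$. Definition~\ref{def:cross} holds with $v=x_1$, $s=x_2$, and $e$ the direction of the intercept of $b$.
\end{proof}

\subsection{Example: polynomial exponential families}

Fix $m\geq2$. For $\theta\in\Theta=\{\theta\in\R^{2m}:\theta_{2m}<0\}$, let $P_\theta$ have density proportional to $e^{h_\theta}$, where
$$
  h_\theta(y)=\theta_1y+\theta_2y^2+\cdots+\theta_{2m}y^{2m}.
$$
These densities have at most $m$ modes and were studied by \citet{cobb1983}. The regression model is
\begin{equation}\label{poly}
  Y|X=x\;\sim\;P_{B\tilde x},\qquad \tilde x=(1,x^\top)^\top.
\end{equation}
The parameter $\psi=B$ ranges over the open convex set $\Psi$ of $2m\times(d+1)$ matrices with $B\tilde x\in\Theta$ for all $x\in\X$. Assumption~2 holds. In \eqref{region} we use the maximum likelihood estimator (MLE), replaced by a fixed point of $\Psi$ when it does not exist or is not unique.

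\begin{thm}\label{thm:poly}
Consider the model \eqref{poly} under Assumption 1, with $m\geq2$, $d\geq1$ and $0<\alpha<1$. Let $k_*=\min(d,2m-2)$ and
$$
  \gamma(q)=\min\Big\{1,\ \min_{1\leq k\leq k_*}\Big(\frac1k+\frac{k+1}{2q}\Big)\Big\},\qquad1\leq q\leq\infty.
$$
\begin{itemize}
\item[(a)] For Lebesgue almost every $B\in\Psi$, every $q$ and every $\lambda>0$, there is a constant $\chi$ such that
$$
  \Prob_B\{\rho_q(\Chat,C_B)\geq\chi\,r_n^{\gamma(q)}(\log n)^{4/q}\}=O(n^{-\lambda}).
$$
\item[(b)] For every $q$ there is a nonempty open set $U\subseteq\Psi$ on which the conclusion of Theorem~\ref{thm:lower} holds with $\gamma=\gamma(q)$.
\end{itemize}
\end{thm}

\noindent{\bf Remarks}:
\begin{enumerate}
\item For $q=\infty$ the bounds agree, including the logarithm, at $r_n^{1/k_*}$. This is $r_n$ when $d=1$, whatever the number of modes. It is $\{\log(n)/n\}^{1/(2d)}$ when $d\leq2m-2$.

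\item If $d\geq2$, then $\gamma(q)=1$ exactly when $q\leq3$. Beyond that point, order $k+1$ gives a smaller exponent than order $k$ exactly when $q>k(k+1)/2$. The dominant singularity thus changes at $q=3,6,10,\ldots$, until order $k_*$ is reached.

\item Part (b) cannot hold on all of $\Psi$. Near the parameter with $h_{B\tilde x}(y)=-y^2-y^{2m}$, every conditional density has a single critical point, and Theorem~\ref{thm:upper} gives the rate $r_n$.
\end{enumerate}

\section{Existing rates for highest density regions}

Most rates for level sets rest on a margin condition, which bounds the mass of $\{|p-t|\leq\varepsilon\}$ by a power of $\varepsilon$ \citep{polonik1995,rigollet2009}, or on a nonvanishing derivative at the threshold \citep{samworth2010}. \citet{chen2019} treats level sets near critical points for a single density, without predictors.

In regression, \citet{lei2014} and Theorem~1 of \citet{eck2019} assume a two-sided margin condition with one exponent for all $x$. \citet{izbicki2022} prove consistency of \eqref{region} when $p(Y|x)$ has a bounded conditional density. \citet{ohn2026} obtains nonparametric minimax rates under margin exponent one, up to a logarithm, and observes that errors of shape come from reversals in the ranking of outcomes. Our lower bound also uses such reversals.

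Those conditions fail at a crossing, and crossings persist on open sets of parameters. For $4\leq d\leq2m-2$, the uniform rate in Theorem~\ref{thm:poly} is even slower than $\{\log(n)/n\}^{1/(d+3)}$, the nonparametric rate under a margin condition that \citet{eck2019} take as their benchmark.

\section{Discussion}

A correct parametric model does not by itself give the parametric rate for a minimal length region. In a multimodal model, each additional predictor can allow one more derivative to vanish at the threshold. The outcomes near such a point have almost equal density, and the data cannot rank them. Exchanging them has little effect on length or coverage, which is why those quantities keep the rate $r_n$. In the family \eqref{poly}, finite sample validity does not affect the exponent, since a conformal region matches the lower bound for all methods.

We have not determined whether a logarithmic factor is needed in Theorem~\ref{thm:poly}(a) for finite $q$. The constants in our upper bounds are not uniform in the parameter. All of our results concern a scalar outcome, and the exponents for vector outcomes remain open.

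\appendix
\section*{Appendix: Mathematical details}

We write $a\lesssim b$ when $a\leq cb$ for a constant $c$ that does not depend on $n$, $x$, or the scales $\delta,\eta,\ell,D$. We write $a\asymp b$ when $a\lesssim b\lesssim a$. The divided difference of $g$ at distinct points is
\begin{equation}\label{divdiff}
  g[z_0,\ldots,z_j]=\sum_{i=0}^j\frac{g(z_i)}{\prod_{l\neq i}(z_i-z_l)}.
\end{equation}
For smooth $g$ it equals $g^{(j)}(\xi)/j!$ for some $\xi$ in the convex hull of the points.

\subsection*{Stability of highest density regions}

The first lemma is the classical sublevel set estimate \citep[see][]{carbery1999}, with one factor of the measure replaced by the diameter.

\begin{lem}\label{lem:sub}
Let $k\geq0$, and let $g$ be smooth with $|g^{(k+1)}|\geq c_0>0$ on a compact interval containing a nonempty measurable set $W$. Then
$$
  \diam(W)\,\nu(W)^k\leq c_k\,c_0^{-1}\sup_W|g|,
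$$
where $c_k$ depends only on $k$ and $0^0=1$.
\end{lem}

\begin{proof}
We may assume that $W$ is closed and that the left side is positive. Take $z_0=\min W$ and $z_{k+1}=\max W$. Choose $z_1<\cdots<z_k$ in $W$ that divide it into $k+1$ parts of equal measure. Any two of these points are at least $\nu(W)/(k+1)$ apart, and each is at least $\diam(W)/2$ from $z_0$ or from $z_{k+1}$. By \eqref{divdiff},
$$
  \frac{c_0}{(k+1)!}\leq\frac{2(k+2)(k+1)^k\sup_W|g|}{\diam(W)\,\nu(W)^k}.\qedhere
$$
\end{proof}

\begin{lem}\label{lem:stable}
Suppose that Assumption 2 holds, and fix $\psi$. There are $\delta_0>0$ and a compact interval $I$ with the following property. Let $x\in\X$, $0<\delta,\eta\leq\delta_0$ and $|\tilde\psi-\psi|\leq\delta$. Let $S=\{f_{\tilde\psi,x}\geq\tilde t\}$ satisfy $|P_{\psi,x}(S)-(1-\alpha)|\leq\eta$. Write $C=C_\psi(x)$, $g=g_{\psi,x}$, $E=C\setminus S$ and $F=S\setminus C$. Then
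\begin{itemize}
\item[(a)] $C\cup S\subseteq I$, and there is a smooth $u$ with $|u'|\lesssim\delta$ on $I$ such that $0\leq g<u$ on $E$ and $u\leq g<0$ on $F$;
\item[(b)] $\nu(S\triangle C)\lesssim\min\{\nu(E),\nu(F)\}+\eta$;
\item[(c)] $|\nu(S)-\nu(C)|\lesssim\delta+\eta$;
\item[(d)] $\nu(S\triangle C)\lesssim\delta^{1/\kappa(\psi)}+\eta$.
\end{itemize}
\end{lem}

\begin{proof}
For small $\delta_0$ we have $P_{\tilde\psi,x}(S)\leq1-\alpha/2$. So $\tilde t$ is at least the threshold for coverage $1-\alpha/2$, which is continuous in $(\tilde\psi,x)$ and hence bounded below. The tail condition in Assumption~2 now provides $I$. Put $u=f_{\psi,x}-f_{\tilde\psi,x}+\tilde t-t_{\psi,x}$. Then $S=\{g\geq u\}$, and (a) follows. Part (b) holds because $|P_{\psi,x}(E)-P_{\psi,x}(F)|\leq\eta$ and $p_\psi(\cdot|x)\asymp1$ on $I$.

If $E$ or $F$ is empty, then (b) implies (c) and (d). Otherwise $u$ changes sign in $I$, and so
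\begin{equation}\label{gsmall}
  |g|\leq|u|\lesssim\delta\quad\text{on }E\cup F.
\end{equation}
The density on $E\cup F$ is then $e^{t_{\psi,x}}+O(\delta)$, which gives (c).

For (d), fix $x_0\in\X$. List the zeros of $g_{\psi,x_0}$ so that their orders are $k_1\geq k_2\geq\cdots\geq k_J$. There are disjoint compact intervals $I_j$ around the zeros, a neighborhood $V$ of $x_0$, and $c_0>0$ such that, for $x\in V$,
$$
  |g^{(k_j+1)}|\geq c_0\ \text{ on } I_j,\qquad |g|\geq c_0\ \text{ on } I\setminus\textstyle\bigcup_jI_j.
$$
Finitely many such neighborhoods cover $\X$. This shows that $\kappa(\psi)<\infty$, and that it suffices to prove (d) for $x\in V$.

By \eqref{gsmall}, for small $\delta_0$ the set $E\cup F$ is the union of the sets $W_j=(E\cup F)\cap I_j$. For $j\geq2$, Lemma~\ref{lem:sub} and $\nu(W_j)\leq\diam(W_j)$ give
$$
  \nu(W_j)\lesssim\delta^{1/(k_j+1)}\leq\delta^{1/\kappa(\psi)}.
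$$
If $E$ or $F$ does not meet $I_1$, then $\min\{\nu(E),\nu(F)\}\leq\sum_{j\geq2}\nu(W_j)$, and (b) gives (d). If both meet $I_1$, then $u$ vanishes in the convex hull of $W_1$. Hence $|g|\leq|u|\lesssim\delta\diam(W_1)$ on $W_1$. Lemma~\ref{lem:sub} gives $\nu(W_1)^{k_1}\lesssim\delta$. For $k_1=0$ this is impossible when $\delta_0$ is small. For $k_1\geq1$ it gives $\nu(W_1)\lesssim\delta^{1/\kappa(\psi)}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Condition on the first half of the sample, and suppose that $|\hat\psi-\psi|\leq A_\lambda r_n$. For $0<s<1$, the set $\{y:\sigma(x,y)\leq s\}$ is the upper level set of $f_{\hat\psi,x}$ with $P_{\hat\psi,x}$-probability $s$. Its $P_{\psi,x}$-probability is $s+O(r_n)$, uniformly in $x$ and $s$. The calibration scores therefore have a continuous distribution function within $O(r_n)$ of the uniform one.

By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990}, their empirical distribution function is uniformly within $\varepsilon$ of its mean, except with probability $2e^{-2n_2\varepsilon^2}$. Take $\varepsilon=\sqrt\lambda\,r_n$. With probability $1-O(n^{-\lambda})$ we obtain $|\hat\sigma-(1-\alpha)|\lesssim r_n$, and thus
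\begin{equation}\label{good}
  |\hat\psi-\psi|\lesssim r_n,\qquad\sup_{x\in\X}|P_{\psi,x}\{\Chat(x)\}-(1-\alpha)|\lesssim r_n.
\end{equation}
On this event, apply Lemma~\ref{lem:stable} with $S=\Chat(x)$ and $\delta,\eta\asymp r_n$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

The theorem follows from the next two lemmas. The first combines the two-point method with the principle that superefficiency is confined to null sets \citep{lecam1953}.

\begin{lem}\label{lem:twopoint}
Suppose that Assumption 2 holds. Let $U$ be an open ball whose closure lies in $\Psi$. Suppose that, for some $e\in\R^r$ and $c_1,\delta_0>0$, we have $\rho_q(C_\psi,C_{\psi+\delta e})\geq c_1\delta^\gamma$ for all $\psi\in U$ and $0<\delta\leq\delta_0$. Then the conclusion of Theorem~\ref{thm:lower} holds on $U$ with this $\gamma$.
\end{lem}

\begin{proof}
If $\psi$ and $\psi+\delta e$ lie in $U$, the Hellinger affinity between the two laws of $(X,Y)$ is at least $1-L\delta^2$, for a constant $L>0$. Le Cam's inequality states that $\int\min(dP,dQ)\geq\frac12(\int\sqrt{dP\,dQ})^2$ \citep[Lemma 2.3]{tsybakov2009}. No region is at distance less than $c_1\delta^\gamma/2$ from both $C_\psi$ and $C_{\psi+\delta e}$. So, for small $\delta$,
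\begin{equation}\label{twopoint}
  \sum_{\varphi\in\{\psi,\psi+\delta e\}}\Prob_\varphi\{\rho_q(\Ctil_n,C_\varphi)\geq c_1\delta^\gamma/2\}
  \geq\tfrac12(1-L\delta^2)^{2n}\geq\tfrac12\exp(-4Ln\delta^2).
\end{equation}
Take $\delta_n=r_n\sqrt{\lambda/(8L)}$, so that the right side is $n^{-\lambda/2}/2$. Define the measurable sets
$$
  U_N=\big\{\psi\in U:\Prob_\psi\{\rho_q(\Ctil_n,C_\psi)\geq c_1\delta_n^\gamma/2\}\leq Nn^{-\lambda}\text{ for all }n\geq N\big\}.
$$
Steinhaus's theorem states that the difference set of a set of positive measure contains a neighborhood of zero. If $\nu(U_N)>0$, then for every large $n$ the set $U_N$ contains a pair $\psi$, $\psi+\delta_ne$. This contradicts \eqref{twopoint}. So $\bigcup_NU_N$ is null, which proves \eqref{low1}. For \eqref{low2}, repeat the argument with $\delta_n=(4Ln)^{-1/2}$ and with $1/12$ in place of $Nn^{-\lambda}$, using $1/6<\exp(-1)/2$.
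\end{proof}

\begin{lem}\label{lem:modulus}
Under the conditions of Theorem~\ref{thm:lower}, the hypothesis of Lemma~\ref{lem:twopoint} holds on a ball around $\psi_0$, with $\gamma=1/k+(k+1)/(2q)$.
\end{lem}

\begin{proof}
\emph{Coordinates.} For $a\in\R^{k-1}$ and $x=(v,s,w)$, consider the equations
$$
  f^{(j)}_{\psi,x}(\bar y)=a_j\quad(1\leq j<k),\qquad f^{(k)}_{\psi,x}(\bar y)=0
$$
in the unknowns $(v,\bar y)$. Along the path their Jacobian is block triangular, and it is nonsingular by (a) and (b) of Definition~\ref{def:cross}. By the implicit function theorem and compactness, they have a smooth solution near the path for all $s\in[s_0,s_1]$ and all $(\psi,a,w)$ in a neighborhood $\mathcal N$ of $(\psi_0,0,w_0)$. Along the path, $\partial v/\partial a$ is the inverse of the Jacobian in (b). So for small $\mathcal N$, the map $(a,s,w)\mapsto x$ is one-to-one into $\X$, with Jacobian determinant bounded away from zero.

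Taylor's formula gives
$$
  Q(z):=f_{\psi,x}(\bar y+z)-f_{\psi,x}(\bar y)=A(z)+z^{k+1}R(z),\qquad A(z)=\sum_{j=1}^{k-1}\frac{a_jz^j}{j!},
$$
where $R$ is smooth in $(\psi,a,s,w,z)$. Replace $e$ by $-e$ if necessary. Choose first $z_0>0$, and then $\mathcal N$ and $c_0>0$, so small that the following hold.
\begin{itemize}
\item[(i)] For $|z|\leq z_0$, $R$ has constant sign, $|R|\geq c_0$ and $|zR'|\leq|R|$.
\item[(ii)] For $|z|\leq z_0$ and $|\tilde\psi-\psi|\leq z_0$, the number $e^\top\nabla_\psi f'_{\tilde\psi,x}(\bar y+z)$ has modulus at least $c_0$ and sign opposite to $R$.
\item[(iii)] For $|z|\leq z_0$, $g_{\psi,x}(\bar y+z)$ has opposite signs at $s=s_0$ and $s=s_1$.
\item[(iv)] If $|z|\geq z_0$ and $|Q(z)|\leq c_0$, then $|Q'(z)|\geq c_0$.
\end{itemize}
Properties (i)--(iii) follow from (a), (c) and (d) by continuity. Property (iv) follows from the second part of (a) by compactness, since the tail condition confines such $z$ to a bounded set.

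\emph{A set of predictors at which the boundary is flat.} Let $\ell>0$ be small. Fix $\psi$, $w$ and $a$ with $|a_j|\leq\varepsilon\ell^{k+1-j}$, where $\varepsilon$ is a small constant. Then
$$
  |A(z)|\leq k\varepsilon\max(\ell,|z|)^{k+1},\qquad|A'(z)|\leq k\varepsilon\max(\ell,|z|)^{k}.
$$
Let $\zeta\in[\ell,4\ell]$. If $k\varepsilon\leq c_0/4$, then (i) gives $|Q(\zeta)|\asymp\ell^{k+1}$ and $|Q'(\zeta)|\asymp\ell^k$, and $Q'(\zeta)$ has the sign of $R$. Also, every solution of $Q(z)=Q(\zeta)$ with $|z|\leq z_0$ has $|z|\asymp\ell$, with constants free of $\varepsilon$. After decreasing $\varepsilon$, there are at most two such solutions, and $|Q'(z)|\gtrsim\ell^k$ at each. Since $\partial_sQ=z^{k+1}\partial_sR$, they move at speed $O(\ell)$ as $s$ varies. By (iv), the remaining solutions are simple, bounded in number, and move at bounded speed. Therefore
$$
  H(s,\zeta)=\int_{\{z:\,Q(z)>Q(\zeta)\}}p_\psi(\bar y+z|x)\,dz
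$$
satisfies $|\partial_sH|\lesssim1$. It is monotone in $\zeta\in[\ell,4\ell]$, with $|H(s,\zeta_1)-H(s,\zeta_2)|\gtrsim|\zeta_1-\zeta_2|$. Moreover, $\bar y+\zeta\in C_\psi(x)$ if and only if $H(s,\zeta)\leq1-\alpha$.

By (iii), $H(s,5\ell/2)=1-\alpha$ for some $s$. Hence $H(s,2\ell)$ and $H(s,3\ell)$ lie strictly on opposite sides of $1-\alpha$ for all $s$ in an interval of length $\gtrsim\ell$. For these $s$, one of the intervals $\bar y+[\ell,2\ell]$ and $\bar y+[3\ell,4\ell]$ lies inside $C_\psi(x)$ and the other lies outside. Call them $J_{\rm in}$ and $J_{\rm out}$. As $a$ and $w$ vary, the corresponding $x$ fill a set of measure
$$
  \gtrsim\ell\prod_{j=1}^{k-1}\ell^{k+1-j}=\ell^{k(k+1)/2}.
$$

\emph{Reversing the ranking.} Let $\delta=M\ell^k$, where $M$ is a large constant. By (ii) and $|Q'(\zeta)|\lesssim\ell^k$, the function $f_{\psi+\delta e,x}$ is strictly monotone on $\bar y+[\ell,4\ell]$, in the direction opposite to $f_{\psi,x}$. It is thus higher on $J_{\rm out}$ than on $J_{\rm in}$. So $C_{\psi+\delta e}(x)$ either misses $J_{\rm in}$ or contains $J_{\rm out}$. In both cases it differs from $C_\psi(x)$ by measure at least $\ell$. We conclude that
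$$
  \rho_q(C_\psi,C_{\psi+\delta e})\gtrsim\ell^{1+k(k+1)/(2q)}\asymp\delta^{\gamma}.\qedhere
$$
\end{proof}

\subsection*{Preliminaries for the proof of Theorem~\ref{thm:poly}}

From now on the model is \eqref{poly}. Write $C_\theta=\{h_\theta\geq\tau(\theta)\}$ for the minimal length region of $P_\theta$. Then $g_{B,x}=h_\theta-\tau(\theta)$ with $\theta=B\tilde x$.

\begin{lem}\label{lem:mle}
Under Assumption 1, the MLE satisfies Assumption 3 at every $B\in\Psi$.
\end{lem}

\begin{proof}
The average log likelihood is concave on $\Psi$. The covariance matrix of $(Y,\ldots,Y^{2m})$ is uniformly positive definite on compact subsets of $\Theta$. By Hoeffding's inequality, the average of $\tilde X_i\tilde X_i^\top$ is bounded below by a positive multiple of the identity, except with exponentially small probability. On that event, the eigenvalues of the negative Hessian are at least some $c>0$ throughout a fixed ball around $B$.

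The gradient at $B$ is an average of iid centered vectors. They have a finite moment generating function near zero, because $\{B\tilde x:x\in\X\}$ is a compact subset of the open set $\Theta$. By Bernstein's inequality, the gradient has norm at most $Ar_n$ with probability $1-O(n^{-\lambda})$, for large $A$. The likelihood is then smaller on the sphere of radius $3Ar_n/c$ around $B$ than at $B$. By concavity, the MLE exists, is unique, and lies inside that sphere.
\end{proof}

\begin{lem}\label{lem:generic}
For almost every $B\in\Psi$, $\kappa(B)\leq k_*$.
\end{lem}

\begin{proof}
It suffices to show that $k_1+k_2\leq k_*$ at every $x$, since then $k_2+1\leq\lfloor k_*/2\rfloor+1\leq k_*$. The derivative $g'_{B,x}$ has degree $2m-1$, and one of its zeros is a global maximizer, where $g_{B,x}>0$. So $k_1+k_2\leq2m-2$ always holds.

Now let $d<2m-2$, and suppose that $k_1+k_2\geq d+1$ at some $x$. For some $i,j\geq0$ with $i+j=d+1$, the function $g_{B,x}$ has the form
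$$
  G_\omega(y)=(y-y_1)^{i+1}(y-y_2)^{j+1}R(y),\qquad\omega=(y_1,y_2,R).
$$
Here $R$ is a polynomial of degree $2m-d-3$ with negative leading coefficient. Thus $\omega$ ranges over an open subset of $\R^{2m-d}$. The coverage condition reads
\begin{equation}\label{mass}
  \alpha\int_{G_\omega>0}e^{G_\omega}=(1-\alpha)\int_{G_\omega<0}e^{G_\omega}.
\end{equation}
If $R$ is replaced by $sR$ with $s>0$, the left side is nondecreasing in $s$ and the right side is strictly decreasing. So each such ray contains at most one solution of \eqref{mass}, and the Borel set $\Omega$ of solutions is null.

Let $\theta(\omega)$ be the vector of nonconstant coefficients of $G_\omega$, and let $B_1$ be $B$ without its intercept column. Then $B$ lies in the image of the null set $\Omega\times\R^d\times\R^{2m\times d}$ under
$$
  (\omega,x,B_1)\mapsto(\theta(\omega)-B_1x,\;B_1).
$$
This is a polynomial map between spaces of the same dimension $2m(d+1)$, so the image is null. There are finitely many pairs $(i,j)$.
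\end{proof}

For finite $q$ we must also bound the measure of the parameters at which the boundary is nearly flat. Fix a compact set $K\subset\Theta$ and a compact interval $I$ that contains $C_{s\theta}$ for all $\theta\in K$ and $1/2\leq s\leq2$. Let $\delta>0$ and $0<\ell\leq D$. Call $\tau$ a \emph{flat level} of $h_\theta$ if $I$ contains two closed intervals of length $\ell$, whose union has diameter at least $D$, on which $|h_\theta-\tau|\leq\delta D$. Define the closed set
$$
  \F(\delta,\ell,D)=\{\theta\in K:\tau(\theta)\text{ is a flat level of }h_\theta\}.
$$

\begin{lem}\label{lem:volume}
For each $2\leq k\leq2m-1$, we have $\nu\{\F(\delta,\ell,D)\}\lesssim\delta^{k+1}\ell^{-k(k+1)/2}$.
\end{lem}

\begin{proof}
Write $\F=\F(\delta,\ell,D)$, $\varepsilon=\delta D$ and $K_1=\{\theta/s:\theta\in K,\ 1\leq s\leq2\}$. By Fubini's theorem,
\begin{equation}\label{fubini}
  \nu(\F)\leq2^{2m}\int_{K_1}\nu\{s\in[1,2]:s\theta\in\F\}\,d\theta.
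\end{equation}

\emph{Scaling moves the threshold.} Fix $\theta\in K_1$. We have $C_{s\theta}=\{h_\theta\geq\tau_s\}$, where $\tau_s=\tau(s\theta)/s$. If $s\in[1,2]$ and $s\theta\in\F$, then $\tau_s$ is a flat level of $h_\theta$. For $1\leq s<\tilde s\leq2$,
$$
  P_{\tilde s\theta}(C_{s\theta})-(1-\alpha)=\int_s^{\tilde s}\Cov_{v\theta}\{\mathbf 1_{C_{s\theta}}(Y),h_\theta(Y)\}\,dv\gtrsim\tilde s-s.
$$
Indeed, the covariance is positive because $h_\theta$ is larger on $C_{s\theta}$ than off it, and it is continuous on the compact set of $(\theta,s,v)$. It follows that $C_{\tilde s\theta}\subset C_{s\theta}$ and $\nu(C_{s\theta}\setminus C_{\tilde s\theta})\gtrsim\tilde s-s$. So, for every interval $T$,
\begin{equation}\label{levels}
  \nu\{s\in[1,2]:\tau_s\in T\}\lesssim\nu\{y\in I:h_\theta(y)\in T\}.
\end{equation}

\emph{From levels to pairs of outcomes.} Call $(y,z)\in I^2$ a \emph{flat pair} for $\theta$ if $|y-z|\geq D/4$ and the oscillation of $h_\theta$ on $[y,y+\ell/8]\cup[z,z+\ell/8]$ is at most $2\varepsilon$.

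Take a maximal $\varepsilon$-separated set of flat levels of $h_\theta$, and let $T_i$ be the closed intervals of radius $\varepsilon$ around them. They cover the flat levels, and no point lies in more than three of them. The set $W_i=\{y\in I:h_\theta(y)\in T_i\}$ has at most $2m$ components. It contains two intervals of length $\ell$ whose union has diameter at least $D$. Put $W_i^-=\{y:[y,y+\ell/8]\subseteq W_i\}$. The longest component of $W_i$ shows that $\nu(W_i^-)\geq\nu(W_i)/(4m)$.

Let $y\in W_i^-$. One of the two extreme points of the union of the two intervals is at least $D/2$ from $y$. The points $z\in W_i^-$ within $\ell/4$ of that extreme point have measure at least $\ell/8$, and each forms a flat pair with $y$. Summing over $i$ and using \eqref{levels}, we obtain
\begin{equation}\label{pairs}
  \nu\{s\in[1,2]:s\theta\in\F\}\lesssim\sum_i\nu(W_i)\lesssim\ell^{-1}\nu\{(y,z):(y,z)\text{ is a flat pair for }\theta\}.
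\end{equation}

\emph{The parameters for which a given pair is flat.} Fix $(y,z)\in I^2$ with $\Delta=|y-z|\geq D/4$. Take the nodes $z_0=y$, $z_1=z$, $z_2=y+\ell/8$ and $z_3=z+\ell/8$. If $k>2$, add equally spaced nodes $z_4,\ldots,z_{k+1}$ strictly between $z_0$ and $z_2$. Any two nodes are $\gtrsim\ell$ apart, and the nodes near $y$ are at least $\Delta/2$ from those near $z$. If the pair is flat for $\theta$, then \eqref{divdiff}, applied to $h_\theta-h_\theta(y)$, gives
$$
  |h_\theta[z_0,z_1]|\lesssim\frac{\varepsilon}{\Delta},\qquad
  |h_\theta[z_0,z_1,z_2]|\lesssim\frac{\varepsilon}{\Delta\ell},\qquad
  |h_\theta[z_0,\ldots,z_j]|\lesssim\frac{\varepsilon}{\Delta^2\ell^{j-2}}\quad(3\leq j\leq k+1).
$$
Now $h_\theta[z_0,\ldots,z_j]$ equals $\theta_j$ plus a linear function of $\theta_{j+1},\ldots,\theta_{2m}$. Replacing $\theta_1,\ldots,\theta_{k+1}$ by these divided differences therefore preserves volume, and the other coordinates are bounded. So the pair is flat for a set of $\theta\in K_1$ of measure
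$$
  \lesssim\varepsilon^{k+1}\Delta^{-2k}\ell^{-1-k(k-1)/2}.
$$
Integrating over $(y,z)$ and using \eqref{fubini} and \eqref{pairs} gives
$$
  \nu(\F)\lesssim(\delta D)^{k+1}D^{1-2k}\ell^{-2-k(k-1)/2}=\delta^{k+1}D^{2-k}\ell^{-2-k(k-1)/2}.
$$
Finally, $D^{2-k}\leq\ell^{2-k}$ because $k\geq2$ and $D\geq\ell$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:poly}}

\emph{Part (a).} Theorem~\ref{thm:upper} and Lemmas~\ref{lem:mle} and~\ref{lem:generic} give the result for $q=\infty$. They give it for all $q$ when $k_*=1$. So let $q<\infty$ and $k_*\geq2$, and put
$$
  V(\delta,\ell)=\min_{2\leq k\leq k_*}\delta^{k+1}\ell^{-k(k+1)/2},\qquad
  M_B(\delta,\ell,D)=\nu\{x\in\X:B\tilde x\in\F(\delta,\ell,D)\}.
$$
Here we restrict $B$ to a compact set $\mathcal K\subset\Psi$, take $K=\{B\tilde x:B\in\mathcal K,x\in\X\}$, and take $I=[-N,N]$ for a large integer $N$. Integrating first over the intercept column of $B$, Lemma~\ref{lem:volume} gives $\int_{\mathcal K}M_B(\delta,\ell,D)\,dB\lesssim V(\delta,\ell)$.

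There are $O(j^2)$ pairs of powers of two with $2^{-j}\leq\ell\leq D\leq2N$. With the inner sum taken over these pairs, the function
\begin{equation}\label{Z}
  Z(B)=\sum_{j\geq1}j^{-4}\sum_{\ell,D}\frac{M_B(2^{-j},\ell,D)}{V(2^{-j},\ell)}
\end{equation}
is integrable on $\mathcal K$, and hence finite almost everywhere. Only countably many choices of $\mathcal K$ and $N$ are needed. So for almost every $B$ we have $\kappa(B)\leq k_*$ and $Z(B)<\infty$, with an $I$ that contains the interval of Lemma~\ref{lem:stable}. Fix such a $B$.

Work on the event \eqref{good}, and use the notation of Lemma~\ref{lem:stable} with $S=\Chat(x)$. Choose $\delta=2^{-j}\asymp r_n$ so that $|u'|\leq\delta/2$ on $I$ and $\eta\leq\delta$. Write $L(x)=\nu\{\Chat(x)\triangle C_B(x)\}$. Part (d) of the lemma gives $L(x)\lesssim\delta^{1/k_*}$.

The sets $E$ and $F$ are defined by polynomial inequalities, so each is a union of a bounded number of intervals. By part (b) of the lemma, either $L(x)\lesssim\delta$, or $E$ and $F$ each contain a closed interval of length $\ell$, where $\ell\geq\delta$ is a power of two and $\ell\asymp L(x)$. In the second case, let $D\geq\ell$ be the power of two for which the union of these intervals has diameter in $[D,2D)$. The function $u$ vanishes between them, so $|g|\leq|u|\leq\delta D$ on both. Thus $B\tilde x\in\F(\delta,\ell,D)$. By \eqref{Z},
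$$
  \int_\X L(x)^q\,dx\lesssim\delta^q+\sum_{\ell,D}\ell^qM_B(\delta,\ell,D)\lesssim\delta^q+j^4\max_\ell\ell^qV(\delta,\ell),
$$
where $\ell$ is restricted to $\delta\leq\ell\lesssim\delta^{1/k_*}$.

To bound the maximum, use the term $k=2$ of $V$ on $[\delta,\delta^{1/2}]$, and the term $k$ on $[\delta^{1/k},\delta^{1/(k+1)}]$ for $2\leq k<k_*$. On the remaining range, where $\ell\asymp\delta^{1/k_*}$, use the term $k_*$. On each range the bound is a power of $\ell$, so it is largest at an endpoint. Its value at $\ell=\delta$ is $\delta^q$. Its value at $\ell=\delta^{1/k}$, from either side, is $\delta^{q/k+(k+1)/2}$. Hence the maximum is $\lesssim\delta^{q\gamma(q)}$. Since $j\lesssim\log n$, part (a) follows.

\medskip
\emph{Part (b).} Suppose first that $\gamma(q)<1$, and let $k$ attain the minimum that defines it. Then $2\leq k\leq\min(d,2m-2)$. Define $B_0$ by
$$
  h_{B_0\tilde x}(y)=\beta(x_k)\,(y^{k+1}-y^{2m})+\sum_{j=1}^{k-1}(x_j-\tfrac12)\,y^j,
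$$
where $\beta$ is affine and positive on $[0,1]$. Take the path with $y=0$, $x_k=s\in[0,1]$, and all other predictors equal to $1/2$.

Condition (a) of Definition~\ref{def:cross} holds because the nonzero real roots of $y^{k+1}-y^{2m}$ are simple. The matrix in (b) is diagonal with entries $j!$. Condition (c) holds with $e$ the direction of the intercept of $\theta_1$. On the path, the probability of the bounded nonempty open set $\{y^{k+1}>y^{2m}\}$ tends to $0$ as $\beta\to0$ and to $1$ as $\beta\to\infty$. So (d) holds if $\beta(0)$ is small and $\beta(1)$ is large. Theorem~\ref{thm:lower} now applies.

Suppose finally that $\gamma(q)=1$, and take any $B_0\in\Psi$. With $\tilde B=B+\delta B_0$,
$$
  \frac{d}{d\delta}P_{\tilde B\tilde x}\{C_B(x)\}=\Cov_{\tilde B\tilde x}\{\mathbf 1_{C_B(x)}(Y),h_{B_0\tilde x}(Y)\}.
$$
This is positive when $B=B_0$ and $\delta=0$. By continuity, it is bounded away from zero for all $x\in\X$, all $B$ near $B_0$, and all small $\delta$. Under $\tilde B$, the probabilities of $C_B(x)$ and $C_{\tilde B}(x)$ therefore differ by $\gtrsim\delta$. The densities are bounded, so $\rho_q(C_B,C_{\tilde B})\gtrsim\delta$. Lemma~\ref{lem:twopoint} with $e=B_0$ completes the proof. \qed

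\begin{thebibliography}{99}

\bibitem[Berry(1977)]{berry1977}
M.~V. Berry. Focusing and twinkling: critical exponents from catastrophes in non-Gaussian random short waves. \emph{Journal of Physics A}, 10:2061--2081, 1977.

\bibitem[Carbery et~al.(1999)]{carbery1999}
A.~Carbery, M.~Christ, and J.~Wright. Multidimensional van der Corput and sublevel set estimates. \emph{Journal of the American Mathematical Society}, 12:981--1015, 1999.

\bibitem[Chen(2019)]{chen2019}
Y.-C. Chen. Generalized cluster trees and singular measures. \emph{Annals of Statistics}, 47:2174--2203, 2019.

\bibitem[Cobb et~al.(1983)]{cobb1983}
L.~Cobb, P.~Koppstein, and N.~H. Chen. Estimation and moment recursion relations for multimodal distributions of the exponential family. \emph{Journal of the American Statistical Association}, 78:124--130, 1983.

\bibitem[Eck and Crawford(2019)]{eck2019}
D.~J. Eck and F.~W. Crawford. Efficient and minimal length parametric conformal prediction regions. arXiv:1905.03657, 2019.

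\bibitem[Izbicki et~al.(2022)]{izbicki2022}
R.~Izbicki, G.~Shimizu, and R.~B. Stern. CD-split and HPD-split: efficient conformal regions in high dimensions. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Le~Cam(1953)]{lecam1953}
L.~Le~Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{University of California Publications in Statistics}, 1:277--330, 1953.

\bibitem[Lei et~al.(2013)]{lei2013}
J.~Lei, J.~Robins, and L.~Wasserman. Distribution-free prediction sets. \emph{Journal of the American Statistical Association}, 108:278--287, 2013.

\bibitem[Lei and Wasserman(2014)]{lei2014}
J.~Lei and L.~Wasserman. Distribution-free prediction bands for non-parametric regression. \emph{Journal of the Royal Statistical Society, Series B}, 76:71--96, 2014.

\bibitem[Massart(1990)]{massart1990}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.

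\bibitem[Ohn(2026)]{ohn2026}
I.~Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909, 2026.

\bibitem[Polonik(1995)]{polonik1995}
W.~Polonik. Measuring mass concentrations and estimating density contour clusters: an excess mass approach. \emph{Annals of Statistics}, 23:855--881, 1995.

\bibitem[Rigollet and Vert(2009)]{rigollet2009}
P.~Rigollet and R.~Vert. Optimal rates for plug-in estimators of density level sets. \emph{Bernoulli}, 15:1154--1178, 2009.

\bibitem[Samworth and Wand(2010)]{samworth2010}
R.~J. Samworth and M.~P. Wand. Asymptotics and optimal bandwidth selection for highest density region estimation. \emph{Annals of Statistics}, 38:1767--1792, 2010.

\bibitem[Thom(1975)]{thom1975}
R.~Thom. \emph{Structural Stability and Morphogenesis}. Benjamin, 1975.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

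\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\end{thebibliography}

\end{document}
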